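# Optimal Fair Federated Learning on Every Participation Trace: A Cubic Law for Convex Losses and a Waiting Barrier for Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fair model must serve devices that are often disconnected while it is trained. This paper determines how much such absences cost, in the high-dimensional first-order model with exact gradients. The participation trace is arbitrary, except that it is fixed in advance and every device takes part in the first round. For smooth convex losses, and for every fairness criterion that maximizes the weighted loss over a convex set of weightings containing a balanced one, the optimal error is given up to absolute constants by a convex program called the cubic staleness of the trace. It is attained with one gradient per participation when the trace is known, and local iterations cannot improve it. For the worst-device loss, an online version loses a factor logarithmic in the number of devices and uploads logarithmically many gradients per participation. If the trace contains K complete passes over the devices, the optimal worst-device error lies between the orders K⁻³ and K⁻², and both occur. For smooth non-convex losses, in contrast, the optimal worst-device stationarity gap is of order 1/K on every trace, so waiting for all devices is optimal.

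**Index Terms**—Federated learning, mobile edge network, fairness, intermittent participation, lower bounds

## 1 Introduction

In federated learning (FL) [2], devices train a common model without releasing their data. In a mobile edge network they enter and leave coverage, and the model may serve some of them poorly. Zhang *et al.* [1] asked how quickly a fair model can be trained when no statistical law is assumed for device trajectories. They formulated a joint scheduling problem, showed it to be NP-hard, and designed a heuristic. The limit that mobility imposes on *all* training methods was left open.

Fairness makes this question different from minimizing an average. In an average, a missing device has a small and known weight. Under a fairness criterion, the missing device may be the worst-off one, and the server cannot find out until it returns. The safe policy is to wait for all devices before each update. With K complete passes and smooth convex losses, this gives an error of order K⁻². It is shown here that waiting can be polynomially suboptimal for convex losses, whereas it is unavoidable for non-convex ones.

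The contributions, in the model of Section 3, are listed below.

- For smooth convex losses, the optimal error is determined up to absolute constants for every trace and every criterion of Section 3.3 (Theorem 1). It matches the optimal error for the least favorable *fixed* weighting, although only one gradient is uploaded per participation.
- A scheme called CLARA is designed to attain this error on a known trace. For the worst-device loss, it also runs without knowledge of future participation, at logarithmic cost (Theorem 3).
- For smooth non-convex losses, waiting is proved optimal on every trace for the worst-device loss (Theorem 2). Fairness can then be polynomially harder than every fixed weighting (Proposition 2).

Section 2 reviews earlier work, and Section 3 gives the model. The main theorems and lower bounds appear in Section 4. CLARA is developed in Section 5, and consequences are derived in Section 6. Section 7 discusses limitations, and Section 8 concludes.

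## 2 Related Work

Fairness across devices has been expressed through the worst-device loss [3], power means [4], and superquantiles [5]. When every device answers in every round, such criteria can be minimized at the accelerated rate [6, Sec. 2.3], and Lan and Zhang [7] proved matching communication lower bounds. These results give the K⁻² guarantee of the waiting policy.

The closest precedent for a cubic rate is due to Carmon *et al.* For the maximum of n smooth convex functions, they proved that about $n\varepsilon^{-1/3}$ evaluations are necessary [8]. They also showed that $\tilde O(n\varepsilon^{-1/3}+\varepsilon^{-2})$ evaluations suffice for Lipschitz functions [9]. Between full passes, their method queries any function it samples, which is impossible when devices are disconnected.

Irregular participation has been studied mainly for the average loss [10]–[12]. Tight time bounds for stochastic optimization under arbitrary computation dynamics are given in [13]. Gradient sliding [14] treats a sum of two functions queried at different rates. Parity of cumulative utility under intermittent participation is considered in [15]. These works do not determine the optimal error of a fairness criterion on a given trace.

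Several known techniques are used below. The lower bounds build on chains split between machines [16], random rotations with flat regions [17], and the non-convex chain of [18]. The algorithm combines cutting-plane models [19], [20] with accelerated averaging [6] and look-ahead points like those in [14]. Its restriction on movement is related to ball acceleration [8], and its online clock uses an exponential potential as in [21].

## 3 System Model

There are $n\ge2$ devices, and device $m$ has a loss $f_m:\mathbb R^d\to\mathbb R$. Unless stated otherwise, each loss is $L$-smooth, i.e., its gradient is $L$-Lipschitz. The main notations are listed in Table 1.

**TABLE 1. Notations**

| Notation | Definition |
|---|---|
| $\mathcal M_t$ | Participants in round $t$ |
| $P$, $\rho$, $F$ | Set of weightings, criterion, and fair loss |
| $\delta$ | A clock, i.e., a probability vector on rounds |
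| $E_m(\delta)$ | Cubic staleness of device $m$ |
| $\mathcal E_P$ | Cubic staleness of the trace |
| $K$ | Number of complete passes |

### 3.1 FL Procedure over Mobile Edge Networks

Training proceeds in rounds $t=1,\dots,T$, called intervals in [1]. The set $\mathcal M_t$ contains the devices that are connected, selected, and given radio resources in round $t$. The *trace* $(\mathcal M_1,\dots,\mathcal M_T)$ is fixed before the losses are chosen. The only assumption is that $\mathcal M_1$ contains all devices.

### 3.2 Local Training and Transmission

A *query* to device $m$ at a point $y$ returns $f_m(y)$ and $\nabla f_m(y)$. In round $t$, each participant may make many adaptive queries to its own loss. They may depend on the whole trace, on shared randomness, on all answers from earlier rounds, and on the participant's own earlier answers. All answers reach the server at the end of the round.

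This covers arbitrary gradient-based local iterations. Iterations performed while disconnected are also covered, since they can be postponed to the next participation.

An algorithm is *admissible* if it makes at most $Q$ queries and its queries and output $\hat x$ have norm at most $R_0$. Here $Q$ and $R_0$ are arbitrary finite numbers that do not depend on $d$.

### 3.3 Fairness Criteria

Let $P$ be a compact convex set of nonnegative vectors whose entries sum to at most one. It is assumed to contain a *balanced* probability vector $w$, meaning that $\max_m w_m\le2/3$. Define

$$\rho(v)=\max_{p\in P}\sum_m p_mv_m,\qquad F(x)=\rho\big(f_1(x),\dots,f_n(x)\big).$$

The map $\rho$ is monotone, subadditive, and positively homogeneous, and $\rho(1,\dots,1)=1$.

The full simplex gives the worst-device loss $F=\max_m f_m$. Other choices give superquantiles and the power means $(\sum_m w_mf_m^q)^{1/q}$ of nonnegative losses, $q\ge1$. A sufficiently small $\chi^2$-ball around $w$ gives the mean loss plus a multiple of its standard deviation.

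## 4 Theoretical Study of the Fair Training Problem

### 4.1 Metrics of a Trace

A *gap* of device $m$ consists of a round in which it participates and all following rounds before its next participation, truncated at $T$. The gaps of each device partition $\{1,\dots,T\}$.

A *clock* is a probability vector $\delta$ on the rounds. Write $\delta(G)=\sum_{t\in G}\delta_t$. The *cubic staleness* is defined by

$$E_m(\delta)=\sum_{\text{gaps }G\text{ of }m}\delta(G)^3,\qquad \mathcal E_P=\min_\delta\rho\big(E_1(\delta),\dots,E_n(\delta)\big). \tag{1}$$

This is a convex program, and $T^{-2}\le\mathcal E_P\le1$. By the minimax theorem,

$$\mathcal E_P=\max_{p\in P}\ \min_\delta\sum_m p_mE_m(\delta). \tag{2}$$

For the worst-device loss, $\mathcal E_P$ is written $\mathcal E_{\max}$.

Passes are counted greedily. Let $t_1=1$, and let $t_{k+1}$ be the first round by which every device has participated after round $t_k$. Let $t_K$ be the last such round, and put $t_{K+1}=T+1$. For each $k\le K$, some device $m_k$ is absent from all rounds strictly between $t_k$ and $t_{k+1}$.

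**Lemma 1.** *Every trace satisfies $K^{-3}\le\mathcal E_{\max}\le K^{-2}$.*

*Proof:* The $K$ sets $\{t_k,\dots,t_{k+1}-1\}$ partition the rounds, so one has clock mass at least $1/K$. It lies in a gap of $m_k$, which gives the lower bound. For the upper bound, put mass $1/K$ on each of $t_1,\dots,t_K$. No gap contains two of these rounds. □

### 4.2 Optimal Convergence Rates

For convex losses, models are restricted to $\mathcal X=\{x:\|x\|\le R\}$, and $F^*=\min_{\mathcal X}F$. Throughout, $c$ denotes a positive absolute constant.

**Theorem 1.** *Fix a trace and a criterion as in Section 3, and let the losses be convex and $L$-smooth.*

*(a) A deterministic algorithm that knows the trace and makes one query per participation achieves*

$$F(\hat x)-F^*\le4\cdot10^4\,LR^2\mathcal E_P.$$

*(b) For every admissible algorithm with output in $\mathcal X$ and all sufficiently large $d$, there are such losses with*

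$$\mathbb E\,F(\hat x)-F^*\ge c\,LR^2\mathcal E_P.$$

For non-convex losses, take $F=\max_m f_m$ on $\mathbb R^d$ and define the *stationarity gap*

$$\Gamma(x)=\min_{p}\Big[F(x)-\sum_m p_mf_m(x)+\frac1{2L}\Big\|\sum_m p_m\nabla f_m(x)\Big\|^2\Big],$$

where $p$ ranges over probability vectors. It vanishes exactly when a convex combination of the gradients of the worst-off devices is zero. For a single function $f$, it equals $\|\nabla f\|^2/(2L)$.

**Theorem 2.** *Fix a trace with $K$ passes. Let the losses be $L$-smooth, and let $F=\max_m f_m$ satisfy $F(0)-\inf F\le\Delta$.*

*(a) One update per pass achieves $\Gamma(\hat x)\le\Delta/K$.*

*(b) For every admissible algorithm and all sufficiently large $d$, there are such losses with $\mathbb E\,\Gamma(\hat x)\ge c\Delta/K$.*

Theorem 1(a) is proved in Section 5. The remaining parts are proved next.

### 4.3 Hiding Coordinates

List the participations round by round, in any chosen order within a round.

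**Lemma 2.** *Let $h_1,\dots,h_n:\mathbb R^N\to\mathbb R$ and $\gamma>0$. Suppose that the participations are assigned nondecreasing indices $j\in\{0,\dots,N-1\}$. Suppose also that a participation of device $m$ with index $j$ satisfies*

$$h_m(\xi)=h_m(\xi_1,\dots,\xi_j,0,\dots,0)\quad\text{whenever }|\xi_i|\le\gamma\text{ for all }i>j. \tag{3}$$

*Let $V=(v_1,\dots,v_N)$ be a uniformly random orthonormal frame in $\mathbb R^d$, with $d\ge N+2(Q+1)NR_0^2/\gamma^2$, and let $f_m(x)=h_m(V^\top x)$. Then every admissible algorithm has $|\langle v_N,\hat x\rangle|<\gamma$ with probability at least $1/2$.*

*Proof:* Consider an auxiliary run in which a participation with index $j$ is answered using the right side of (3). A query $y$ in that participation depends only on $v_1,\dots,v_j$ and the algorithm's randomness.

Conditionally on these, each $v_i$ with $i>j$ is a uniform unit vector in a subspace of dimension at least $d-N$. Hence

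$$\Pr\big[|\langle v_i,y\rangle|\ge\gamma\big]\le \frac{R_0^2}{\gamma^2(d-N)}.$$

The same bound holds for the output and $v_N$. With probability at least $1/2$, none of these events occurs. The true and auxiliary functions then agree near every query, so the two runs coincide. □

### 4.4 Complexity Analysis for Convex Losses

*Proof of Theorem 1(b):* The idea is to build one path of coordinates and to cut it, for each device, wherever that device participates. The scales of the coordinates are then chosen by a minimax argument.

*Step 1: the path.* Let $p^*$ attain (2), and put $p=(p^*+w)/2\in P$. Since $w$ is balanced, the devices can be split into two groups of $w$-weight at least $1/3$. Call them *odd* and *even*. Each has $p$-weight at least $1/6$.

Consider nodes $0,\dots,2T$, with edge $e$ joining nodes $e-1$ and $e$. For each round $t$ in which device $m$ participates, delete edge $2t$ if $m$ is in the odd group, and edge $2t-1$ otherwise. The maximal runs of remaining edges are the *blocks* of $m$.

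For a probability vector $\sigma$ on the edges and $u\in\mathbb R^{2T+1}$, define

$$D_I(u)=\min_{s\in\mathbb R}\sum_{e\in I}\sigma_e\big[(u_{e-1}-s)^2+(u_e-s)^2\big],\qquad S(\sigma,u)=\sum_m p_m\sum_{\text{blocks }I\text{ of }m}D_I(u).$$

*Step 2: the scales.* Put $\kappa=\mathcal E_P/2400$. We claim that some $\sigma$ satisfies

$$S(\sigma,u)\ge\kappa\,(u_0-u_{2T})^2\quad\text{for all }u. \tag{4}$$

Each $D_I$ is a positive semidefinite quadratic form that is invariant under adding a constant to $u$. Clipping $u$ to $[0,1]$ does not increase it. It therefore suffices to consider $u\in[0,1]^{2T+1}$ with $u_0=1$ and $u_{2T}=0$.

On this set, $S$ is continuous, convex in $u$, and concave in $\sigma$. By the minimax theorem, it suffices to find for each such $u$ a vector $\sigma$ with $S(\sigma,u)\ge\kappa$.

Let $\underline u_e=\min_{i\le e}u_i$ and $\sigma_e=\underline u_{e-1}-\underline u_e$. If $\sigma_e>0$, then $[\underline u_e,\underline u_{e-1}]\subseteq[u_e,u_{e-1}]$. Thus, for every $s$,

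$$\sigma_e\big[(u_{e-1}-s)^2+(u_e-s)^2\big]\ge\int_{\underline u_e}^{\underline u_{e-1}}(r-s)^2\,dr.$$

Summing over a block gives an integral over an interval of length $\sigma(I)$, so $D_I(u)\ge\sigma(I)^3/12$. Set $Y_m=\sum_I\sigma(I)^3$, summed over the blocks of $m$, and $Y=\sum_m p_mY_m$. Then $S\ge Y/12$.

Define the clock $\delta_t=\sigma_{2t-1}+\sigma_{2t}$. The odd group keeps all odd edges and the even group keeps all even edges. Therefore

$$\sum_t\delta_t^3\le4\sum_e\sigma_e^3\le24Y.$$

If a gap $G$ starts at round $s$, then $\delta(G)^3\le4\delta_s^3+4\delta(G\setminus\{s\})^3$. The edges of the rounds in $G\setminus\{s\}$ lie in one block, and different gaps give different blocks. Hence $E_m(\delta)\le96Y+4Y_m$, and

$$\mathcal E_P/2\le\sum_m p_mE_m(\delta)\le100Y.$$

This gives $S\ge\kappa$ and proves (4).

*Step 3: the losses.* Fix $\sigma$ satisfying (4), and put $\sigma_0=1$ and $\sigma_{2T+1}=0$. Let

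$$\nu_i=\sigma_i+\sigma_{i+1}+\frac1{2T+1},\qquad u_i=\frac{2\xi_i}{R\sqrt{\nu_i}},\qquad \zeta=\frac{\kappa}{64T},$$

so that $\sum_i\nu_i=4$. Define

$$h_m(\xi)=\frac{LR^2}{8}\Big[(u_0-1)^2+\sum_{\text{blocks }I\text{ of }m}\big(\sqrt{D_I(u)}-\zeta\big)_+^2\Big]. \tag{5}$$

Each block term is the squared distance from a linear image of $u$ to a ball. It is therefore convex, with curvature bounded by that of $D_I$. Moreover,

$$u_0^2+\sum_I D_I(u)\le\sum_i\nu_iu_i^2=4\|\xi\|^2/R^2. \tag{6}$$

Thus $h_m$ is $L$-smooth. All $h_m$ are nonnegative and vanish at $u\equiv1$, where $\|\xi\|=R$. Hence $F^*=0$.

*Step 4: the error.* Let $\gamma=\zeta R/(2\sqrt{2T+1})$. By (6), a block term vanishes whenever all its coordinates $\xi_i$ have magnitude at most $\gamma$.

In round $t$, list the even group first, with last visible node $2t-2$. List the odd group next, with last visible node $2t-1$. The deleted edges ensure (3), with coordinates numbered from zero. By Lemma 2, the output satisfies $|u_{2T}|\le\zeta\le1/4$ with probability at least $1/2$.

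On $\mathcal X$ we have $D_I\le4$, so subtracting $\zeta$ in (5) lowers each of at most $2T$ block terms by at most $4\zeta$. On the above event, (4) gives

$$F(\hat x)\ge\sum_m p_mf_m(\hat x)\ge\frac{LR^2}8\Big[(u_0-1)^2+\kappa(u_0-u_{2T})^2-\frac\kappa8\Big].$$

The first two terms sum to at least $\frac{\kappa}{1+\kappa}(1-u_{2T})^2\ge9\kappa/32$. Hence $F(\hat x)\ge LR^2\kappa/64$ on that event. Averaging over $V$ shows that some fixed frame gives expected error at least $LR^2\kappa/128$. □

### 4.5 Complexity Analysis for Non-Convex Losses

*Proof of Theorem 2:* Part (a) is the standard prox-linear argument [22]. Start from $x_1=0$, and query every device at $x_k$ during pass $k$. Let $x_{k+1}$ minimize

$$\max_m\big[f_m(x_k)+\langle\nabla f_m(x_k),x-x_k\rangle\big]+\tfrac L2\|x-x_k\|^2.$$

This function majorizes $F$, and by duality its minimum is $F(x_k)-\Gamma(x_k)$. Thus $\sum_{k\le K}\Gamma(x_k)\le\Delta$, and the best iterate is returned.

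For (b), the idea is to make the absent device the only worst-off device at each stage.

*Step 1: the losses.* Let $N=2K$. Assign link $2k$ to the owner $o_{2k}=m_k$, and link $2k-1$ to any owner $o_{2k-1}\ne m_k$. Define

$$\Psi(s)=\begin{cases}0,&s\le1,\\(s-1)^2/2,&1\le s\le2,\\1-(3-s)^2/2,&2\le s\le3,\\1,&s\ge3,\end{cases}$$

together with $\Phi(s)=\Psi(2+s/3)$ and $\chi(s)=(-1-s)_+^2/2$. Then

$$\Phi\ge\Psi,\qquad \Phi'\ge\tfrac19\text{ on }[-2,2],\qquad (\Psi')^2=2\min(\Psi,1-\Psi).$$

Let $\Phi_{m,j}=\Phi$ if $o_j=m$, and $\Phi_{m,j}\equiv1$ otherwise. With the convention $\xi_0=3$, put

$$g_m(\xi)=\sum_{j=1}^N\big[\chi(\xi_j)-\Psi(\xi_j)-\Psi(\xi_{j-1})\Phi_{m,j}(\xi_j)\big]-\sum_{j=1}^{N-1}\Psi(\xi_{j+1})\Phi(\xi_j).$$

This function is continuously differentiable, and the absolute row sums of its Hessian are below $6$ wherever the Hessian exists. Hence it is $6$-smooth. Also $g_m(0)\le0$ and $g_m\ge-6K$.

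Property (3) holds with $\gamma=1$ and index $j$ whenever $o_{j+1}\ne m$. In round $t_k$, list $m_k$ first if it participates, with index $2k-2$. Give index $2k-1$ to all other participations in rounds $t_k,\dots,t_{k+1}-1$. None of these belongs to $m_k$, so the hypotheses of Lemma 2 hold.

*Step 2: no early stationary point.* Suppose that $|\xi_N|<1$. For a probability vector $p$, let $v=-\sum_m p_m\nabla g_m(\xi)$. We claim that

$$\|v\|\ge\tfrac1{36}\qquad\text{or}\qquad\max_m g_m(\xi)-\sum_m p_mg_m(\xi)\ge\tfrac1{80}. \tag{7}$$

Every term of $g_m$ is nonincreasing in every coordinate, so the contributions to $v$ cannot cancel. In particular, $v_j\ge\Psi'(\xi_j)$.

Assume $\|v\|<1/36$. The terms $\chi$ force $\xi_j>-2$ for all $j$. Call $j$ *on* if $\xi_j\ge2$, and *off* otherwise. If an off index $j$ were followed by an on index, then $v_j\ge\Psi(\xi_{j+1})\Phi'(\xi_j)\ge1/18$, which is excluded. The on indices are therefore $0,\dots,k-1$ for some $k\le N$.

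Let $m=o_k$. Since $v_k\ge p_m/18$, we have $p_m<1/2$. Up to a term common to all devices, $g_{m'}$ equals

$$U_{m'}=\sum_{j:\,o_j=m'}\Psi(\xi_{j-1})\big(1-\Phi(\xi_j)\big).$$

Link $k$ gives $U_m\ge\frac12(1-\Phi(2))=1/36$. For $m'\ne m$,

$$U_{m'}\le\sum_{1\le j<k}\big(1-\Psi(\xi_j)\big)+\sum_{j\ge k}\Psi(\xi_j)=\tfrac12\sum_j\Psi'(\xi_j)^2\le\tfrac12\|v\|^2.$$

The second quantity in (7) is thus at least $\frac12\big(\frac1{36}-\frac1{2\cdot36^2}\big)>\frac1{80}$, as claimed.

*Step 3: scaling.* Put $r^2=\Delta/(KL)$ and $h_m(\xi)=\frac{\Delta}{6K}g_m(\xi/r)$. These losses are $L$-smooth, and their maximum has initial gap at most $\Delta$. By Lemma 2 with $\gamma=r$, and by (7),

$$\Gamma(\hat x)\ge\frac{\Delta}{6K}\min\Big\{\frac1{80},\frac1{12\cdot36^2}\Big\}$$

with probability at least $1/2$. Averaging over the frame completes the proof. □

## 5 CLARA: The Fair Training Scheme

### 5.1 Basic Idea of Designing CLARA

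The losses are convex in this section. CLARA combines a **c**lock, **l**ook-**a**head queries, and **r**ound **a**dmission.

The server represents each device by the tangent planes received from it. In every round it computes a candidate model from these planes, and the output is an average of candidates. An absent device is harmed if the candidates move far during its gap. A bound on total movement is not enough, because all the movement may fall in one gap of one device.

CLARA therefore excludes a round from the average when a certified lower bound on $F^*$ has recently risen too fast. This controls movement in all gaps simultaneously. The analysis then shows that at most half of the clock is excluded.

Fix a clock $\delta$ and a number $\Theta\in(0,1]$ with $\rho(E(\delta))\le\Theta$. Put

$$\lambda=300L\Theta,\qquad\beta=32\lambda R^2,\qquad a_0=\Theta^{1/3}.$$

Since $E_m(\delta)\ge\delta_t^3$ for every $m$, we have $\delta_t\le a_0$. After round $t$, the server holds a candidate $z_t$, an average $X_t$, and an admitted clock $a_t$. Write $A_0=0$, $A_t=a_t^3$ for $t\ge1$, and $\alpha_t=A_t-A_{t-1}$.

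### 5.2 Look-Ahead Queries (Function Block 1)

In round 1, every device is queried at $0$. Suppose that a device starts a gap $G$ in round $s\ge2$. It is queried at $(1-\theta)X_{s-1}+\theta z_{s-1}$ for some $\theta\in[0,1]$ satisfying

$$\theta_G\le\theta\le2\theta_G+\Theta,\qquad\theta_G=1-\Big(\frac{a_{s-1}}{a_{s-1}+\delta(G)}\Big)^3. \tag{8}$$

Additional queries are allowed. If the trace and the clock are known, the single choice $\theta=\theta_G$ suffices.

The weight that will be admitted during the gap is unknown at the time of the query. The next lemma shows that an upper bound on it is enough.

**Lemma 3.** *Let $f$ be convex and $L$-smooth, and let $\ell$ be its tangent plane at $(1-\theta)X+\theta z$. If $A,b>0$ and $b/(A+b)\le\theta\le1$, then for every $\bar z$,*

$$(A+b)f\Big(\frac{AX+b\bar z}{A+b}\Big)\le Af(X)+b\,\ell(\bar z)+\frac L2\,b\,\theta\,\|\bar z-z\|^2.$$

*Proof:* Let $X'=(1-\theta)X+\theta\bar z$. Smoothness and $\ell(X)\le f(X)$ give

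$$f(X')\le(1-\theta)f(X)+\theta\ell(\bar z)+\tfrac L2\theta^2\|\bar z-z\|^2.$$

The point in the statement equals $(1-\eta)X+\eta X'$, where $\eta=b/(\theta(A+b))\le1$. Convexity gives the result. □

### 5.3 Round Admission (Function Block 2)

Let $\ell_{m,t}$ be the maximum of all tangent planes received from device $m$ up to round $t$. Put $\psi_t=\rho(\ell_{1,t},\dots,\ell_{n,t})$ and $\mu_t=\lambda/a_{t-1}^2$. The candidate $z_t$ is the minimizer in

$$W_t=\min_{x\in\mathcal X}\big[\psi_t(x)-\mu_t(R^2-\|x\|^2)\big]. \tag{9}$$

**Algorithm 1: CLARA, round $t$**

1. Query the participants as in Section 5.2, and solve (9).
2. If $t=1$, set the backlog $r_1=0$. Otherwise set
$$\omega_t=A_{t-1}(W_t-W_{t-1}),\qquad r_t=\max\{0,\ r_{t-1}+\omega_t-\beta\delta_t\}.$$
3. If $r_t=0$, *admit* the round and set $a_t=a_{t-1}+\delta_t$. Otherwise set $a_t=a_{t-1}$.
4. Set $X_t=A_t^{-1}\sum_{i\le t}\alpha_iz_i$. After round $T$, output $X_T$.

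**Proposition 1.** *If $\rho(E(\delta))\le\Theta\le1$ and (8) holds, then $F(X_T)-F^*\le38400\,LR^2\Theta$.*

*Proof:* The movement within a gap is bounded first. This yields one inequality that controls both the final error and the rejected clock mass.

*Step 1: movement.* On $\mathcal X$, the objective in (9) is nondecreasing in $t$, bounded above by $F$, and $2\mu_t$-strongly convex. Consequently $\omega_t\ge0$, and for $s\le t$,

$$W_t\le F^*,\qquad\psi_t(z_t)\le W_t+\mu_tR^2,\qquad\mu_s\|z_t-z_s\|^2\le W_t-W_s. \tag{10}$$

Consider a gap $G=\{s,\dots,e\}$ with $s\ge2$. Write $a=a_{s-1}$ and $g=\delta(G)$. If $t\in G$ is admitted, the backlog recursion gives $\sum_{i=s}^t\omega_i\le\beta g$. Hence $W_t-W_{s-1}\le\beta g/a^3$. Since $\mu_{s-1}\ge\lambda/a^2$,

$$\|z_t-z_{s-1}\|^2\le R^2\min\Big\{4,\frac{32g}a\Big\}\le\frac{64R^2g}{a+g}. \tag{11}$$

*Step 2: the error of one device.* Let $G$ belong to device $m$, and put $b=A_e-A_{s-1}$. We have

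$$b\le3g(a+g)^2,\qquad\frac{b}{A_{s-1}+b}\le\theta_G\le\frac{3g}{a+g}.$$

If $b>0$, apply Lemma 3 with $\bar z=b^{-1}\sum_{t\in G}\alpha_tz_t$. Only admitted rounds have positive weight, so $\bar z$ also satisfies (11). Using (8),

$$A_ef_m(X_e)\le A_{s-1}f_m(X_{s-1})+\sum_{t\in G}\alpha_t\ell_{m,t}(z_t)+LR^2\big(576g^3+2\Theta b\big).$$

This inequality is trivial if $b=0$.

For the first gap $G=\{1,\dots,e\}$, the tangent plane at $0$ gives

$$A_ef_m(X_e)\le\sum_{t\in G}\alpha_t\ell_{m,t}(z_t)+\tfrac12A_eLR^2,\qquad A_e\le4\big(\Theta+\delta(G)^3\big).$$

Summing over the gaps and using $A_T\le8$ yields

$$A_Tf_m(X_T)\le\sum_t\alpha_t\ell_{m,t}(z_t)+LR^2\big(576E_m(\delta)+18\Theta\big). \tag{12}$$

*Step 3: the fair loss.* Since $a_t\le2a_{t-1}$, we have $\alpha_1\mu_1\le4\lambda a_1$ and $\alpha_t\mu_t\le7\lambda(a_t-a_{t-1})$ for $t\ge2$. Hence $\sum_t\alpha_t\mu_t\le14\lambda$. Summation by parts gives

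$$\sum_t\alpha_tW_t=A_TW_T-\sum_{t\ge2}\omega_t.$$

Apply $\rho$ to (12) and use (10). This gives

$$A_T\big(F(X_T)-F^*\big)+\sum_{t\ge2}\omega_t\le14\lambda R^2+594LR^2\Theta\le\beta/2. \tag{13}$$

*Step 4: the rejected rounds.* A maximal run of rejected rounds starts from zero backlog and ends with positive backlog. Thus $\beta\sum\delta_t\le\sum\omega_t$ over that run.

Both terms on the left of (13) are nonnegative, so the rejected rounds have total clock mass at most $1/2$. It follows that $a_T\ge1/2$ and $A_T\ge1/8$. Applying (13) again gives $F(X_T)-F^*\le4\beta=38400LR^2\Theta$. □

Theorem 1(a) follows by taking an optimal clock in (1), $\Theta=\mathcal E_P$, and $\theta=\theta_G$.

### 5.4 Online Clock (Function Block 3)

Future participation was used only to choose $\theta$ and $\delta$. Both uses are now removed for the worst-device loss. Let $\mathcal E_{\max}(T)$ denote the cubic staleness of the first $T$ rounds.

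**Theorem 3.** *Let the losses be convex and $L$-smooth, let $F=\max_m f_m$, and let $0<\varepsilon\le LR^2$. There is a deterministic algorithm that knows only $n,L,R,\varepsilon$ and the participation so far, and makes $O(\log(2LR^2/\varepsilon))$ queries per participation. When it stops, its error is at most $\varepsilon$. It stops by round $T$ whenever*

$$LR^2\,\mathcal E_{\max}(T)\le\frac{c\,\varepsilon}{\ln(2n)}.$$

*Proof:* The idea is to query a geometric grid of look-ahead points and to advance the clock while its marginal cost is low.

Put $\Theta=\varepsilon/(4\cdot10^4LR^2)$. Query all $\theta=2^{-j}$ with $0\le j\le\lceil\log_2(1/\Theta)\rceil$. Whatever the gap turns out to be, one of these values satisfies (8).

*The clock.* Let $h=\Theta/\ln(2n)$. For the clock constructed so far, let $b_m$ be the mass of the current gap of device $m$. Put

$$\pi_m=\tfrac1n\exp(E_m/h),\qquad\Pi=\sum_m\pi_m.$$

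In round $t$, increase $\delta_t$ continuously from zero until one of the following conditions holds:

1. The total clock equals one. The algorithm then finishes this round and stops.
2. $d\Pi/d\delta_t=\frac3h\sum_m\pi_mb_m^2\ge1$.
3. $b_m=h^{1/3}$ for some $m$.

The potential starts at one and grows at rate at most one, so $\Pi\le2$. Therefore $E_m\le h\ln(2n)=\Theta$ for all $m$. At termination, Proposition 1 gives error at most $\varepsilon$.

*The stopping time.* Suppose that the algorithm has not stopped by round $T$. Let $\delta^*$ attain $\mathcal E=\mathcal E_{\max}(T)$. Every round ended through condition 2 or condition 3.

Rounds that ended through condition 3 are covered by gaps of $\delta$-mass $h^{1/3}$. In a minimal subcover by intervals, each round is covered at most twice, so at most $2h^{-1/3}$ gaps are used. Each has $\delta^*$-mass at most $\mathcal E^{1/3}$. These rounds therefore have $\delta^*$-mass at most $2(\mathcal E/h)^{1/3}$.

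Let $\pi_{m,G}$ be the value of $\pi_m$ at the end of gap $G$. Multiply condition 2 by $\delta_t^*$ and sum. By Hölder's inequality, the rounds that ended through condition 2 have $\delta^*$-mass at most

$$\frac3h\sum_{m,G}\pi_{m,G}\,\delta^*(G)\,\delta(G)^2\le3\Big(\sum_{m,G}\pi_{m,G}\frac{\delta^*(G)^3}h\Big)^{1/3}\Big(\sum_{m,G}\pi_{m,G}\frac{\delta(G)^3}h\Big)^{2/3}.$$

The first sum is at most $2\mathcal E/h$. For the second, put $y=\delta(G)^3/h\le1$. During $G$, the weight $\pi_m$ grows by $\pi_{m,G}(1-e^{-y})\ge\pi_{m,G}\,y/2$. The total growth is at most one, so the second sum is at most two. These rounds thus have mass at most $6(\mathcal E/h)^{1/3}$.

Adding the two bounds gives $1\le8(\mathcal E/h)^{1/3}$, i.e., $\mathcal E\ge\Theta/(512\ln(2n))$. This contradicts the hypothesis when $c$ is small enough. □

## 6 Performance Evaluation

The evaluation is analytical.

### 6.1 Comparison with Fixed Weightings

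**Corollary 1.** *In the setting of Theorem 1, the optimal error for $P$ is within absolute constant factors of the largest optimal error among the single objectives $\sum_m p_mf_m$, $p\in P$.*

*Proof:* The proof of Theorem 1(a) does not use balance. After normalizing $p$, it bounds the error for each single objective by $O(LR^2\mathcal E_P)$. The proof of Theorem 1(b) bounds the error for one such objective from below by $cLR^2\mathcal E_P$. □

The uniform clock gives a simple sufficient condition. If every device satisfies $\sum_G|G|^3\le\tau^2T$, the error is $O(LR^2\tau^2/T^2)$. This bound does not depend on the number of devices or on how their absences overlap.

### 6.2 Comparison with Waiting

Consider the *rotating trace*, with $K\ge2$ devices and $K$ periods of $\tau\ge2$ rounds. All devices participate in the first round of each period. In the remaining rounds of period $k$, only device $k$ is absent.

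This trace has $K$ passes and $T=K\tau$ rounds. The uniform clock gives $\mathcal E_{\max}\le K^{-3}+T^{-2}$. For $K=\tau^2$, the optimal convex error therefore has order

$$LR^2K^{-3}=LR^2T^{-2},$$

the same as with no outages at all.

A method that exchanges information only once per pass is an algorithm for $K$ rounds of full participation, where $\mathcal E_{\max}=K^{-2}$. By Theorem 1(b), its worst-case error is $\Omega(LR^2T^{-4/3})$. These two traces attain both ends of Lemma 1 up to constants.

### 6.3 Performance on Non-Convex and Non-Smooth Losses

Corollary 1 has no counterpart for non-convex losses.

**Proposition 2.** *Consider the rotating trace with $\tau\ge K^2$ and $L$-smooth losses. For any probability vector $p$, let $F_p=\sum_m p_mf_m$ satisfy $F_p(0)-\inf F_p\le\Delta$. Then a point with $\|\nabla F_p\|^2/(2L)\le20\Delta/K^2$ can be found. In contrast, the optimal worst-device stationarity gap is of order $\Delta/K$.*

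*Proof:* Start from $x_1=0$. In period $k$, replace $f_k$ by its tangent plane at $x_k$ plus $L\|x-x_k\|^2$. The resulting objective $H$ is $2L$-smooth, agrees with $F_p$ at $x_k$, and satisfies $H\ge F_p+\frac12p_kL\|x-x_k\|^2$.

Run gradient descent on $H$ from $x_k$ with step size $1/(2L)$. Let $x_{k+1}$ be the queried iterate with the smallest gradient. Then $H(x_{k+1})\le H(x_k)$ and $\|\nabla H(x_{k+1})\|^2\le4L\Delta/\tau$.

Telescoping gives $\sum_k p_k\|x_{k+1}-x_k\|^2\le2\Delta/L$. By Cauchy–Schwarz, some $k$ has $p_k\|x_{k+1}-x_k\|\le\sqrt{2\Delta/L}/K$. For this $k$,

$$\|\nabla F_p(x_{k+1})\|\le\|\nabla H(x_{k+1})\|+3Lp_k\|x_{k+1}-x_k\|\le(2+3\sqrt2)\frac{\sqrt{L\Delta}}K.$$

The last assertion is Theorem 2. □

The cubic staleness also governs non-smooth convex losses, such as the hinge loss used in [1].

**Corollary 2.** *Let the losses be convex and $M$-Lipschitz. Let a query $(y,\nu)$ return the minimizer and minimum of $f_m(x)+\frac\nu2\|x-y\|^2$. On a known trace and in sufficiently high dimension, the optimal worst-device error on $\mathcal X$ is of order $MR\sqrt{\mathcal E_{\max}}$.*

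*Proof:* Such a query gives the value and gradient of the Moreau envelope, which is convex, $\nu$-smooth, and within $M^2/(2\nu)$ of $f_m$. Theorem 1(a) with $\nu=M/(R\sqrt{\mathcal E_{\max}})$ gives the upper bound.

For the lower bound, replace $h_m$ in (5) by $M\sqrt{2h_m/L}$. This is a Euclidean norm of nonnegative convex functions, so it is convex. It is $M$-Lipschitz by (6), and it still satisfies (3).

Lemma 2 extends to these queries. In the auxiliary run, the returned minimizer has the same hidden coordinates as $y$. On the good event, the true function agrees with the auxiliary one near that point, so by convexity it is also the true minimizer. Step 4 in Section 4.4 now gives error at least $MR\sqrt{\kappa/32}$ with probability at least $1/2$. □

## 7 Discussion

For a schedule fixed in advance, Theorem 1 shows that participant selection and radio allocation affect the optimal convex error, up to constants, only through $\mathcal E_P$. Minimizing this quantity under radio constraints is a separate combinatorial problem, which is not solved here.

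The lower bounds allow the losses to depend on the trace. Random participation that is independent of the data, or selection that reacts to the data, may do better than the worst case for the realized trace.

The results concern training losses, whereas the fairness index in [1] uses test accuracies. Passing from one to the other requires statistical assumptions that are not made here.

CLARA stores all received tangent planes and solves a convex program in every round, and its constants have not been optimized. Theorems 2 and 3 are proved only for the worst-device loss. Whether the logarithmic factors in Theorem 3 are necessary remains open.

## 8 Conclusion

The cost of intermittent participation in fair FL was determined trace by trace, in the high-dimensional model with exact gradients. For smooth convex losses, the optimal error is of order $LR^2\mathcal E_P$, and CLARA attains it on a known trace with one gradient per participation. For smooth non-convex losses under the worst-device criterion, only the number of complete passes matters. Whether a fair learner must wait for absent devices therefore depends on convexity.
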